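# Ad Selection Beyond the Greedy Ratio: A Deterministic (1 − 1/e + Ω((n log n)^{−1/3}))-Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ad server that sees only a generalized user context must choose $k$ of its $n$ ads so that the best of them has high expected revenue in the true context. Götz and Nath show that a greedy algorithm obtains a $1-1/e$ fraction of the optimum. Unless P = NP, only the lower-order term of this ratio can be improved. Published guarantees exceed $1-1/e$ by order $n^{-1/2}$ for the worst $k$, which is also the limit of the standard linear program. We give a deterministic polynomial-time algorithm with ratio $1-1/e+\Omega((n\log n)^{-1/3})$ for every $k$ and every explicitly given table of nonnegative revenues. If at most $d$ ads earn revenue in each context, $n$ can be replaced by $\min\{n,kd\}$. The result includes weighted maximum coverage.**

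## I. Introduction

A phone knows more about its user's context than the user may wish to tell an ad server. Götz and Nath [1] therefore split personalization between the two. The phone reports a generalized context, the server returns $k$ ads, and the phone displays the one that is best for the true context. The server's task is NP-hard. The main theorem of [1], Theorem 4.5, says that a greedy algorithm approximates it within $1-1/e$.

**The Lower-Order Term.** The problem contains maximum coverage, so no constant can be added to this ratio unless P = NP [2]. What remains is how quickly the achievable ratio approaches $1-1/e$ as instances grow. Let $n$ be the number of ads, let $d$ be the largest number of ads that earn revenue in one context, and put $N=\min\{n,kd\}$. Known algorithms gain order $1/k$, $1/d$ or $k/n$ over $1-1/e$. When $k=d=\sqrt n$, all three gains are of order $N^{-1/2}$, and no analysis against the standard linear program can do better. We obtain the ratio
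$$1-\frac1e+\frac{10^{-5}}{(N\ln N)^{1/3}}$$
for all explicitly given instances with $k\ge2$ and positive optimum. Greedy solves the remaining instances exactly.

**Rounding by Extrapolation.** Think of the problem as covering elements by sets. Suppose that a fractional solution covers each element once. Suppose also that every set has a fractional *completion*, which covers exactly the elements that the set misses. Draw some sets at random, add up their completions, and subtract the expectation of this sum. The resulting vector has total mass zero, yet it adds coverage to the elements that the drawn sets missed. Adding $\eta$ times this vector to the rest of the fractional solution gains order $\eta$ and uses no budget.

The step size $\eta$ is limited because the solution must stay essentially nonnegative. We show that either ordinary rounding already gains $g$, or the completions are spread out enough to allow $\eta\approx(Ng\ln N)^{-1/2}$. Equating $\eta$ and $g$ gives the exponent $1/3$.

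Our contributions are the following:

- We give a polynomial-size linear relaxation that supplies completions and accounts for their errors (Section III).
- We round it deterministically and prove the ratio above (Section IV-A, Theorem 4.8).
- We show that no analysis against this relaxation can gain more than $O(N^{-1/4})$ (Section IV-B).

The improvement is asymptotic. We have not optimized the constants, and we do not claim that the exponent $1/3$ is optimal.

## II. Related Work

**Greedy Selection.** The server's problem is the facility location problem of Cornuéjols, Fisher and Nemhauser [3]. They proved the greedy ratio $1-(1-1/k)^k$, which extends to all monotone submodular functions [4]. Our algorithm also runs greedy and never returns a worse set.

**Fractional Relaxations.** Ageev and Sviridenko [5] introduced pipage rounding and obtained $1-(1-1/d)^d$ for coverage. For constant density $k/n$, Filmus, Schwartz and Smal [6] give the ratio $1-(1-k/n)^{n/k}$, which is implicit in [7]. They refine it for coverage and reach $0.7533$ at density $1/2$. To our knowledge these are the best published general guarantees. Even if the density bound is used for all $k$, they yield only $1-1/e+\Theta(N^{-1/2})$ in the worst case.

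Recent work improves on $1-1/e$ for certain geometric set systems [8], whereas we assume no structure. For metric uncapacitated facility location, a minimization problem, Hajiaghayi, Mahdian and Mirrokni [9] determine the lower-order term of the standard relaxation. It too is an inverse square root of the number of facilities.

**Lifting and Conditioning.** The matrix in our relaxation is the linear lift of Lovász and Schrijver [10]; see also [11]. Conditional solutions are an established rounding tool [12], [13]. Here we extrapolate along a sum of many of them. Balancing several algorithms also gives the exponent $1/3$ for densest $k$-subgraph [14] and sparse PCA [15]. Our tail estimate is the standard one for sums of nonnegative variables [16], and we derandomize with pessimistic estimators [17].

## III. The Framework

### A. Our Optimization Goal

Let $\mathcal A$ be the set of $n$ ads, let $\hat c$ be the reported context, and write $c\to\hat c$ if $c$ generalizes to $\hat c$. Ad $a$ earns $w(a,c)=p_a\cdot\mathsf{CTR}(a|c)\ge0$ in context $c$, its price per click times its click-through rate. The values $w(a,c)$ and $\Pr[c]$ are given explicitly as rationals. The server seeks $k\le n$ ads maximizing
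$$f(A)=\sum_{c\to\hat c}\Pr[c]\cdot\max_{a\in A}w(a,c).$$
We call the maximum $\mathrm{OPT}$ and set
$$\rho=1-1/e,\qquad d=\max_c|\{a:w(a,c)>0\}|,\qquad N=\min\{n,kd\}.$$
We assume $k\ge2$ and $\mathrm{OPT}>0$, so that $N\ge k\ge2$.

Let $w_1>\dots>w_r$ be the distinct positive revenues in context $c$, and put $w_{r+1}=0$. For each $j\le r$ we create a *layer* $B=\{a:w(a,c)\ge w_j\}$ of weight $\mu_B=\Pr[c](w_j-w_{j+1})$. There are polynomially many layers, each contains at most $d$ ads, and
$$f(A)=\sum_B\mu_B\,\mathbf 1[A\cap B\ne\emptyset].$$
For a family $\mathcal T$ of layers, $\mu(\mathcal T)$ denotes its total weight.

### B. Fractional Selections

For $z\in\mathbb R^{\mathcal A}$ and $S\subseteq\mathcal A$, let $z(S)=\sum_{a\in S}z_a$. The *mass* of $z$ is $z(\mathcal A)$. The vector $z|_S$ agrees with $z$ on $S$ and is zero elsewhere, and $\mathbf 1_S$ is the indicator vector of $S$. For $z\ge0$ define
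$$L(z)=\sum_B\mu_B\min\{1,z(B)\},\qquad \Phi(z)=\sum_B\mu_B\big(1-e^{-z(B)}\big),$$
$$F(z)=\sum_B\mu_B\Big(1-\prod_{a\in B}\big(1-\min\{1,z_a\}\big)\Big).$$
A layer-by-layer comparison gives $F(z)\ge\Phi(z)\ge\rho L(z)$.

**Fact 3.1** (Pipage rounding [5]): Given a rational $z\ge0$ of mass at most $k$, one can find $k$ ads $A$ with $f(A)\ge F(z)$ in deterministic polynomial time.

The standard linear program maximizes $L(z)$ over $z\in[0,1]^{\mathcal A}$ of mass $k$. A well-known instance shows its limit (see [6]).

**Proposition 3.2:** For each $k\ge2$ there is an instance with $N=n=k^2$ on which the standard linear program has value $1$ and $\mathrm{OPT}\le\rho+O(N^{-1/2})$.

*Proof:* Take one equally likely context for each $k$-subset $B$ of the ads. In this context the ads of $B$ earn $1$ and all others earn $0$. The vector with all entries $1/k$ has $L=1$. Any $k$ ads miss a random $B$ with probability
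$$\prod_{i=0}^{k-1}\Big(1-\frac{k}{n-i}\Big)\ge\Big(1-\frac1{k-1}\Big)^k=\frac1e-O(1/k).\qquad∎$$

### C. A Stronger Relaxation

For a target revenue $V>0$, let
$$\mathcal P=\{z\in[0,1]^{\mathcal A}: z(\mathcal A)=k,\ L(z)\ge V\}.$$
For $t\ge0$, the condition $v\in t\mathcal P$ means
$$0\le v_a\le t\ \text{ for all }a,\qquad v(\mathcal A)=kt,\qquad \sum_B\mu_B\min\{t,v(B)\}\ge Vt.$$
With one auxiliary variable for each minimum, this is a linear system in $(v,t)$.

The program $\mathrm{LP}(V)$ has a vector $x$, a symmetric matrix $X$ with rows $X_a$, and, for each layer $B$, a number $\ell_B$ and two vectors $Y^B,W^B$. Its constraints are:

- **(C1)** $x\in\mathcal P$, $\ 0\le\ell_B\le\min\{1,x(B)\}$ for all $B$, and $\sum_B\mu_B\ell_B\ge V$.
- **(C2)** $X_{aa}=x_a$ and $X_a\in x_a\mathcal P$ for all $a$.
- **(C3)** $Y^B\in(x(B)-\ell_B)\mathcal P$ and $W^B\in(1-\ell_B)\mathcal P$ for all $B$.
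- **(C4)** $X_a(B)=x_a+Y^B_a-W^B_a$ for all $a$ and $B$.

One can read $X_a/x_a$ as the solution conditioned on choosing $a$. The vector $Y^B$ accounts for solutions that cover $B$ more than once, and $W^B$ for those that miss $B$. The program has polynomial size.

**Proposition 3.3:** If $V\le\mathrm{OPT}$, then $\mathrm{LP}(V)$ is feasible.

*Proof:* Let $x$ be the indicator vector of an optimal set. Take $X=xx^{\mathsf T}$, $\ell_B=\min\{1,x(B)\}$, $Y^B=(x(B)-\ell_B)x$ and $W^B=(1-\ell_B)x$. Constraints (C1)–(C3) hold because $x\in\mathcal P$. Both sides of (C4) equal $x_a\,x(B)$. ∎

The *profiles* of a feasible solution are $x$ and the nonzero vectors among the $X_a$, $Y^B$ and $W^B$, each rescaled to mass $k$. Every profile lies in $\mathcal P$.

## IV. Optimization Algorithms

We now round a feasible solution of $\mathrm{LP}(V)$. Let $g_0=10^{-4}(N\ln N)^{-1/3}$, and let $g\in[0.9g_0,g_0]$ be the reciprocal of an integer. Put $\eta=10^4g$ and $\Lambda=1000Ng$. Then
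$$g\le10^{-4},\qquad \eta\le1,\qquad 8\eta^2\Lambda\ln N\le1.\tag{1}$$
In particular, $2\eta^2\Lambda\le1$.

### A. Approximation Algorithm

Once $V$ is fixed, we divide all layer weights by $V$, so that the target is $1$.

A layer $B$ is *tight* for $z$ if $1/2\le z(B)\le2$, and $\mathcal T_z$ is the family of tight layers. An ad is *weak* for $z$ if the tight layers containing it have total weight less than $1/(25k)$. For a profile $z$ with set of weak ads $Z$, define
$$\zeta=z(Z)/k,\qquad z'=(1+\zeta)\,z|_{\mathcal A\setminus Z}.$$
The mass of $z'$ is $(1-\zeta^2)k\le k$. Finally, the set of *heavy* ads is
$$H=\{a:x_a\ge k/(2N)\}.$$

> **Algorithm 1** Selecting $k$ ads by extrapolation.
>
> 1. Compute the greedy set $A_0$. If $k<1/g$, return it.
> 2. Find the largest $V\in\{(1+jg)f(A_0): j=0,\dots,1/g\}$ for which $\mathrm{LP}(V)$ is feasible, together with a feasible solution. Rescale the weights so that $V=1$.
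> 3. Apply Fact 3.1 to $z$ and $z'$ for every profile $z$. Apply it also to each of $2x|_{\mathcal A\setminus H}$ and $4x|_H$ whose mass is at most $k$.
> 4. If no set from Step 3 has revenue at least $\rho+g$, choose seeds as in Lemma 4.7 and apply Fact 3.1 to the vector $\hat y$ in (5).
> 5. Return the best set found, including $A_0$.

We first record two elementary estimates.

**Fact 4.1:** Let $t\ge0$ and $\varphi(t)=1-e^{-t}-\rho\min\{1,t\}$.

(a) $\varphi(t)\ge\frac17\min\{t,|t-1|,1\}$.

(b) If $t\ge1+\alpha-\beta$ with $\alpha\in[0,1]$ and $\beta\ge0$, then $1-e^{-t}\ge\rho+\alpha/5-\beta$.

*Proof:* The function $\varphi$ is concave on $[0,1]$, and concave and increasing on $[1,\infty)$. Moreover, $\varphi(0)=\varphi(1)=0$, $\varphi(1/2)>1/14$ and $\varphi(2)>1/5$. This gives (a), and also $1-e^{-(1+\alpha)}\ge\rho+\alpha/5$. Part (b) follows because $1-e^{-t}$ is increasing and $1$-Lipschitz for $t\ge0$. ∎

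The next lemma says that a fractional selection that rounds poorly covers its tight layers almost exactly once.

**Lemma 4.2:** Let $z\ge0$ satisfy $\Phi(z)\le\rho+g$. Let $0\le\ell_B\le\min\{1,z(B)\}$ satisfy $\sum_B\mu_B\ell_B\ge1$, and put $\delta_B=1+z(B)-2\ell_B$. Then $\delta_B\ge|z(B)-1|$, and
$$1-7g\le\mu(\mathcal T_z)\le2,\qquad\sum_{B\in\mathcal T_z}\mu_B\delta_B\le7g.$$

*Proof:* Let
$$s_B=1-e^{-z(B)}-\rho\ell_B=\varphi(z(B))+\rho\big(\min\{1,z(B)\}-\ell_B\big).$$
Both terms on the right are nonnegative, and $\sum_B\mu_Bs_B\le g$.

If $B$ is not tight, Fact 4.1(a) gives $\ell_B\le\min\{1,z(B)\}\le7s_B$. Hence
$$\mu(\mathcal T_z)\ge\sum_{B\in\mathcal T_z}\mu_B\ell_B\ge1-7g.$$
Also, $(1-e^{-1/2})\mu(\mathcal T_z)\le\Phi(z)\le\rho+g$, so $\mu(\mathcal T_z)\le2$. Finally,
$$\delta_B=|z(B)-1|+2\big(\min\{1,z(B)\}-\ell_B\big).$$
For tight $B$ this is at most $7s_B$, by Fact 4.1(a) and $7\rho\ge2$. ∎

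We will use the following consequence repeatedly. In the setting of Lemma 4.2, suppose that $t_B\ge\max\{0,1+\alpha_B-\beta_B\}$ for each tight layer, where $\alpha_B\in[0,1]$ and $\beta_B\ge0$. Since $7\rho<5$, Fact 4.1(b) gives
$$\sum_{B\in\mathcal T_z}\mu_B(1-e^{-t_B})\ \ge\ \rho-5g+\frac15\sum_{B\in\mathcal T_z}\mu_B\alpha_B-\sum_{B\in\mathcal T_z}\mu_B\beta_B.\tag{2}$$

From here through Lemma 4.7 we assume that Step 4 is executed. Thus $k\ge1/g$, and every vector rounded in Step 3 has $\Phi\le F<\rho+g$. We first deduce that all profiles are spread out.

**Lemma 4.3:** Every profile $z$ satisfies $\sum_az_a^2\le1000gk$.

*Proof:* Apply Lemma 4.2 to $z$ with $\ell_B=\min\{1,z(B)\}$. For tight $B$,
$$z'(B)=(1+\zeta)\big(z(B)-z(B\cap Z)\big)\ge1+\zeta-2\delta_B-2z(B\cap Z).$$
By the definition of weak ads, $\sum_{B\in\mathcal T_z}\mu_Bz(B\cap Z)\le z(Z)/(25k)=\zeta/25$. So (2) gives
$$\rho+g\ge\Phi(z')\ge\rho-5g+\frac{(1-7g)\zeta}{5}-14g-\frac{2\zeta}{25}.$$
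It follows that $\zeta\le200g$, and hence $\sum_{a\in Z}z_a^2\le z(Z)\le200gk$.

For the other ads, consider a tight layer and let $\sigma_B=\sum_{a\in B}z_a^2\le2$. From $1-t\le e^{-t-t^2/2}$ on $[0,1]$ we get
$$e^{-z(B)}-\prod_{a\in B}(1-z_a)\ge e^{-2}\big(1-e^{-\sigma_B/2}\big)\ge\frac{\rho\,\sigma_B}{2e^2}\ge\frac{\sigma_B}{24}.$$
The left side is nonnegative for every other layer. Since $\Phi(z)\ge\rho L(z)\ge\rho$,
$$g\ge F(z)-\Phi(z)\ge\frac1{24}\sum_{B\in\mathcal T_z}\mu_B\sigma_B\ge\frac1{600k}\sum_{a\notin Z}z_a^2.$$
Adding the two bounds proves the lemma. ∎

From now on, $\mathcal T=\mathcal T_x$, the $\ell_B$ are those of the solution of $\mathrm{LP}(V)$, and
$$\delta_B=(x(B)-\ell_B)+(1-\ell_B).$$
By (C1), Lemma 4.2 and inequality (2) apply to these data.

**Lemma 4.4:** We have $x(H)\ge k/4$ and $M:=\sum_{B\in\mathcal T}\mu_Bx(B\cap H)\ge1/11$.

*Proof:* Suppose first that $N=n$. Then $x(\mathcal A\setminus H)\le k/2$, so $x(H)\ge k/2$ and Step 3 rounds $2x|_{\mathcal A\setminus H}$. Since $2x(B\setminus H)\ge2-2\delta_B-2x(B\cap H)$, inequality (2) gives
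$$\rho+g\ge\rho-5g+(1-7g)/5-14g-2M.$$
Hence $M\ge1/11$.

Otherwise $N=kd$. Each ad outside $H$ has $x_a<1/(2d)$, so $x(B\cap H)\ge1/2-\delta_B$. Therefore $M\ge(1-7g)/2-7g\ge1/11$. If $x(H)<k/4$, then Step 3 rounds $4x|_H$. But (2) gives
$$\Phi(4x|_H)\ge\rho-5g+(1-7g)/5-28g>\rho+g,$$
a contradiction. ∎

**Seeds and Completions.** Put $h=\lfloor x(H)/2\rfloor$ and $\theta=h/x(H)$. Since $2\le k/4\le x(H)\le k$, we have $1/4\le\theta\le1/2$ and $h\le k/2$.

Let $\pi$ be the distribution on $H$ with $\pi_a=x_a/x(H)$, so that $h\pi_a=\theta x_a$. The *seeds* $a_1,\dots,a_h$ are, for now, independent samples from $\pi$, and $S$ is the set of seeds. Expectations involving a single ad $a$ are taken over $a\sim\pi$.

The *completion* of $a\in H$ is $u^a=X_a/x_a-\mathbf 1_{\{a\}}$. By (C2), it is nonnegative and has mass $k-1$. By (C4),
$$u^a(B)=1-\mathbf 1[a\in B]+r_B(a),\qquad\text{where } r_B(a)=\frac{Y^B_a-W^B_a}{x_a}.\tag{3}$$
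We extrapolate by setting
$$y=x-\theta\,x|_H+\eta\sum_{i=1}^h\big(u^{a_i}-\mathrm E[u^a]\big).\tag{4}$$
The mass of $y$ is $k-h$ for every choice of seeds. Write $y=y^+-y^-$ for its positive and negative parts. The vector rounded in Step 4 is
$$\hat y=\mathbf 1_S+\tau y^+,\qquad\text{where }\tau=\frac{k-h}{k-h+y^-(\mathcal A)}.\tag{5}$$
It is nonnegative and has mass at most $k$.

Two errors must be controlled: the terms $r_B$ and the negative part $y^-$. Lemma 4.3 handles both.

**Lemma 4.5:** For every ad $b$ and every layer $B$,
$$h\,\mathrm E\big[(u^a_b)^2\big]\le\Lambda x_b^2,\qquad h\,\mathrm E\big[r_B(a)^2\big]\le\Lambda\delta_B^2.$$

*Proof:* Let $v=tz$, where $t\ge0$ and $z$ is a profile. By the definition of $H$ and Lemma 4.3,
$$h\,\mathrm E\big[(v_a/x_a)^2\big]=\theta\sum_{a\in H}\frac{v_a^2}{x_a}\le\frac12\cdot\frac{2N}{k}\cdot1000gk\,t^2=\Lambda t^2.$$
By the symmetry of $X$, we have $0\le u^a_b\le X_{ba}/x_a$. Taking $v=X_b$ and $t=x_b$ proves the first bound.

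For the second, $(Y^B_a-W^B_a)^2\le(Y^B_a)^2+(W^B_a)^2$, since both entries are nonnegative. Taking $v=Y^B$ and then $v=W^B$ gives
$$h\,\mathrm E\big[r_B(a)^2\big]\le\Lambda\big((x(B)-\ell_B)^2+(1-\ell_B)^2\big)\le\Lambda\delta_B^2.\qquad∎$$

We bound $y^-$ in a form that can be derandomized. Let $q(t)=1-t+t^2/2$ and $\lambda=1/(2\eta\Lambda)$. For $x_b>0$, define
$$\xi_b(a)=\frac{u^a_b}{x_b},\qquad \Pi_b=\prod_{i=1}^h\frac{q(\lambda\xi_b(a_i))}{\mathrm E[q(\lambda\xi_b(a))]}.$$
For $x_b=0$, put $\Pi_b=1$. In both cases $\Pi_b>0$ and $\mathrm E[\Pi_b]=1$.

**Lemma 4.6:** For every choice of seeds and every ad $b$, we have $y^-_b\le x_b\Pi_b/N$.

*Proof:* If $x_b=0$, then row and column $b$ of $X$ vanish, so $y_b=0$. Otherwise let
$$D=\sum_{i=1}^h\big(\mathrm E[\xi_b(a)]-\xi_b(a_i)\big).$$
By (4) and $\theta\le1/2$, we have $y_b\ge x_b(1/2-\eta D)$.

For $t\ge0$ we have $q(t)\ge e^{-t}$. Also, $\mathrm E[q(\lambda\xi_b)]\le\exp\big(-\lambda\mathrm E[\xi_b]+\lambda^2\mathrm E[\xi_b^2]/2\big)$. With Lemma 4.5, these give $\Pi_b\ge\exp(\lambda D-\lambda^2\Lambda/2)$. Using $\max\{t,0\}\le e^t$,
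$$\frac{y_b^-}{x_b}\le\frac\eta\lambda\exp\Big(\lambda D-\frac{\lambda}{2\eta}\Big)\le2\eta^2\Lambda\,\exp\Big(-\frac1{8\eta^2\Lambda}\Big)\,\Pi_b.$$
By (1), the right side is at most $\Pi_b/N$. ∎

We can now show that extrapolation gains more than the errors cost.

**Lemma 4.7:** Seeds with $F(\hat y)\ge\rho+g$ can be found in deterministic polynomial time.

*Proof:* For $B\in\mathcal T$, define
$$m_B=x(B)-(1-\eta)\theta\,x(B\cap H)\ge0,\qquad Q_B=\eta\sum_{i=1}^h\big(r_B(a_i)-\mathrm E[r_B(a)]\big).$$

*Revenue for fixed seeds.* A layer that meets $S$ contributes its full weight to $F(\hat y)$. Suppose that $B\in\mathcal T$ misses $S$. Since $h\,\mathrm E[\mathbf 1[a\in B]]=\theta x(B\cap H)$, equations (3) and (4) give
$$y(B)=m_B+Q_B.$$
Thus $y^+(B)\ge\max\{0,m_B+Q_B\}$, which implies $e^{-y^+(B)}\le e^{-m_B}+|Q_B|$. Per unit of weight, $B$ therefore contributes at least
$$1-e^{-\tau y^+(B)}\ \ge\ \tau\big(1-e^{-y^+(B)}\big)\ \ge\ 1-e^{-m_B}-|Q_B|-(1-\tau).$$

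We have $1-\tau\le2y^-(\mathcal A)/k$ and $\mu(\mathcal T)\le2$. We also have $|Q_B|\le Q_B^2/(2\delta_B)+\delta_B/2$. If $\delta_B=0$, then $Y^B=W^B=0$ and $Q_B=0$, and we read the fraction as zero. Choose rationals $\kappa_B\in[e^{-m_B},e^{-m_B}+g]$, which do not depend on the seeds. By Lemma 4.6, every choice of seeds satisfies
$$F(\hat y)\ge\mu(\mathcal T)-\Psi,$$
where
$$\Psi=\sum_{B\in\mathcal T}\mu_B\Big(\kappa_B\mathbf 1[S\cap B=\emptyset]+\frac{Q_B^2}{2\delta_B}+\frac{\delta_B}2\Big)+\frac4{kN}\sum_bx_b\Pi_b.$$

*Expected revenue.* The seeds miss $B$ with probability $(1-\pi(B\cap H))^h\le e^{-\theta x(B\cap H)}$. Hence
$$\mathrm E\big[\kappa_B\mathbf 1[S\cap B=\emptyset]\big]\le e^{-x(B)-\eta\theta x(B\cap H)}+g.$$
By independence, Lemma 4.5 and (1), we have $\mathrm E[Q_B^2]\le\eta^2\Lambda\delta_B^2\le\delta_B^2$. The last term of $\Psi$ has expectation $4/N\le4/k\le4g$. With Lemma 4.2, we obtain
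$$\mu(\mathcal T)-\mathrm E[\Psi]\ \ge\ \sum_{B\in\mathcal T}\mu_B\big(1-e^{-x(B)-\eta\theta x(B\cap H)}\big)-2g-7g-4g.$$
Apply (2) with $\alpha_B=\eta\theta x(B\cap H)\le1$ and $\beta_B=\delta_B$. By Lemma 4.4 and $\theta\ge1/4$,
$$\mu(\mathcal T)-\mathrm E[\Psi]\ \ge\ \rho+\frac{\eta\theta M}5-25g\ \ge\ \rho+\frac{10^4g}{220}-25g\ \ge\ \rho+g.$$

*Choosing the seeds.* Up to a fixed coefficient, each nonconstant term of $\Psi$ is a product of functions of single seeds, or the square of a sum of such functions. All their values are rationals of polynomial length. So $\mathrm E[\Psi\mid a_1,\dots,a_i]$ can be computed exactly in polynomial time. For $i=1,\dots,h$, choose $a_i\in H$ to minimize this conditional expectation. It never increases, so the final seeds satisfy $\Psi\le\mathrm E[\Psi]$. ∎

We return to the original scale of revenues and state our main theorem.

**Theorem 4.8:** Consider an explicitly given instance with nonnegative rational data, $2\le k\le n$ and $\mathrm{OPT}>0$, and let $N=\min\{n,kd\}$. Algorithm 1 runs in deterministic polynomial time and returns $k$ ads $A$ with
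$$f(A)\ \ge\ \Big(1-\frac1e+\frac{10^{-5}}{(N\ln N)^{1/3}}\Big)\,\mathrm{OPT}.$$

*Proof:* The algorithm solves $O(1/g)$ linear programs of polynomial size and rounds polynomially many vectors. Together with Lemma 4.7, this gives the running time.

The greedy set satisfies $f(A_0)\ge\big(1-(1-1/k)^k\big)\mathrm{OPT}$ [3], [4]. Comparing the power series of the logarithms shows that $(1-1/k)^k\le e^{-1}(1-1/(2k))$. If $k<1/g$, the ratio is therefore at least $\rho+g/6$.

Suppose that $k\ge1/g$. Since $f(A_0)\le\mathrm{OPT}\le2f(A_0)$, one of the targets in Step 2 lies in $[(1-g)\mathrm{OPT},\mathrm{OPT}]$. It is feasible by Proposition 3.3, so $V\ge(1-g)\mathrm{OPT}$. Either Step 3 finds a set of revenue at least $(\rho+g)V$, or Step 4 does, by Lemma 4.7 and Fact 3.1. The ratio is then at least $(\rho+g)(1-g)\ge\rho+g/6$.

Finally, $g/6\ge0.15\,g_0\ge10^{-5}(N\ln N)^{-1/3}$. ∎

### B. Extensions

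**Additional Constraints.** The proof uses no property of $w(a,c)$ other than nonnegativity. It therefore covers the relevance thresholds and context-specific bids of [1], which set some revenues to zero. Such restrictions cannot increase $d$.

**Maximum Coverage.** Let $w(a,c)$ indicate whether set $a$ contains element $c$, and let $\Pr[c]$ be proportional to the weight of $c$. Theorem 4.8 then applies to weighted maximum coverage with $n$ sets, where each element lies in at most $d$ sets.

**Limits of the Relaxation.** A better rounding of the same program could at most lower the exponent from $1/3$ to $1/4$.

**Proposition 4.9:** On the instances of Proposition 3.2, $\mathrm{LP}(V)$ is feasible for a target $V$ with $\mathrm{OPT}\le\big(\rho+O(N^{-1/4})\big)V$.

*Proof:* Let $t=(k+1)^{-1/2}$ and $V=\ell_B=1-t$. Put $x_a=X_{aa}=1/k$, and $X_{ab}=1/(k(k+1))$ for $a\ne b$. Let
$$W^B=tx,\qquad Y^B=t\big((1-t)x+t\mathbf 1_B\big).$$
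The vectors $x$, $X_a/x_a$, $W^B/t$ and $Y^B/t$ lie in $[0,1]^{\mathcal A}$, have mass $k$, and dominate $(1-t)x$. They therefore lie in $\mathcal P$, and (C1)–(C3) hold. Both sides of (C4) equal
$$\frac1k+\frac{\mathbf 1[a\in B]-1/k}{k+1}.$$
The claim follows from Proposition 3.2 and $t\le N^{-1/4}$. ∎

## V. Conclusion

We raised the worst-case gain over $1-1/e$ for ad selection from order $N^{-1/2}$ to order $(N\log N)^{-1/3}$, where $N=\min\{n,kd\}$. The algorithm is deterministic. It uses the same generalized context and statistics as greedy and sends the same number of ads, so disclosure and communication are unchanged. It remains open whether a gain of order $N^{-1/4}$ is achievable in polynomial time.
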